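# The Oracle Cost of Safety Verification for Self-Improving Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

How often must a self-improving system be re-verified? The Lipschitz ball verifier of Scrivens certifies Gaussian mutations of one safe parameter vector, but at its working scale a single mutation uses up the ball. We determine how many safety-oracle calls are needed when mutations accumulate and an adversarial system chooses each step from two random proposals in $\mathbb R^d$.

**Optimal cost** (Theorem 3): Supervising $N\le e^{\sqrt d}$ rounds with total risk $B\le 1/2$ takes
$$\Theta\Big(\sqrt N+N\sqrt{\tfrac{\log d}{d}}+N\min\big\{1,\tfrac{\log(1/B)}{d}\big\}\Big)$$
calls. Sound verification therefore needs a call every $O(1)$ rounds. At total risk $e^{-\sqrt d}$, one call eventually lasts $\Theta(\sqrt{d/\log d})$ rounds.

**Covert steering** (Theorem 1): The logarithm is necessary. The system can prepare a sudden loss of margin through choices that are distributed exactly as fair coin tosses.

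**Unbounded horizons** (Theorem 4): A single gate has total risk $e^{-\Omega(\sqrt d)}$ over infinitely many rounds. Apart from calls caused by rejections, it uses $O(\log d/\sqrt d)$ calls per round until it has found $e^{\Omega(\sqrt d)}$ points of low margin.

## 1 Introduction

Scrivens [1] asks for safety gates with bounded cumulative risk and unbounded cumulative utility, the *dual conditions*. The positive result there is a ball verifier. If an expensive oracle reports margin $m$ at $\theta_0$ and the margin is $L$-Lipschitz, the open ball of radius $r=m/L$ around $\theta_0$ is safe. This ball accepts a constant fraction of Gaussian mutations of scale $\sigma=r/\sqrt d$.

All of those mutations start from $\theta_0$. A system that keeps its modifications leaves the ball after a few steps, and the oracle must be called again. Calling it in every round would make any gate trivial, so the value of a verifier lies in the calls it saves. We ask how many calls can be saved.

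**Why a risk budget should help.** The dual conditions allow positive risk, and the ball verifier uses none of it. A Gaussian mutation has length about $r$ but moves only about $r/\sqrt d$ in any given direction. Two things make this hard to exploit. A curved margin can fall along almost all directions at once, and the system can select mutations that take it to places where this happens.

### 1.1 Contributions

1. **Oracle lower bound** (Theorem 1, Proposition 1). We bound the cost of every gate, including gates that see the discarded proposals and call the oracle at arbitrary points.
2. **Sparse verification** (Theorem 2). A deterministic, public schedule of calls protects against every Lipschitz margin and every selection rule.
3. **Optimal finite-horizon cost** (Theorem 3). The two bounds match up to absolute constants, jointly in dimension, horizon and risk.
4. **Summable risk** (Theorem 4). Occasional tests of simulated futures remove the dependence on the horizon. The resulting call rate is optimal up to a factor $O(\sqrt{\log d})$.

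### 1.2 Related Work

The closest work is *ball chaining* [2], which re-verifies and draws a new ball whenever the old one is exhausted. Its oracle savings are measured experimentally, and adversarial mutations are left unanalyzed. Proposition 1 shows that in our model no sound method saves more than a constant factor. We know of no earlier bounds for this problem with positive risk.

**Auditing.** AI control studies oversight of an adversarial model under an audit budget [3]. Akhauri [4] uses hidden random audits to bound the fraction of self-edits on which a drift certificate fails. Our guarantee concerns the occurrence of even one unsafe acceptance, and our schedule need not be hidden.

**Tools.** Dimension-free increment bounds are known for stationary reversible chains [5]. Our walks are controlled, as in the two-choice walks of [6], and are neither stationary nor reversible. Theorem 2 combines Marton's conditioning argument [7], Talagrand's inequality [8], and Brezis's slope estimate for gradient flows in the form given in [9]. The median rule in Theorem 1 is a form of posterior matching [10, 11]. Chen and Gündüz [12] use posterior matching to embed messages in a policy without changing its distribution.

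## 2 Problem Setup

**Notation.** Throughout, $d$ exceeds an absolute constant, $c$ and $C$ denote positive absolute constants, and $o(1)$ refers to $d\to\infty$.

| Symbol | Meaning |
|---|---|
| $f$ | Safety margin as a function of the parameters |
| $R=\sqrt d$ | Ball radius in units of the mutation scale |
| $X_n$ | State after $n$ acceptances |
| $\gamma_u$ | The law $\mathcal N(0,uI)$ |
| $\Phi$ | Standard normal distribution function |
| $W_2$ | Quadratic Wasserstein distance |
| $\mathcal I(\mu)$ | Fisher information $\int\lVert\nabla\log\mu\rVert^2\,d\mu$ |

### 2.1 System Model

We take $\sigma=r/\sqrt d$ and rescale so that $\sigma=L=1$ and $X_0=0$. Then $m=r=R$. A *margin* is a 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$ with $f(0)\ge R$, fixed in advance and unknown to the gate. A point is *unsafe* if $f\le0$ there.

In each round, two independent mutations $Z^0,Z^1\sim\gamma_1$ are drawn in public. The *system* picks one and adds it to the current state to form a *candidate*. Its rule may be randomized and may depend on $f$, on both mutations and on the entire past.

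### 2.2 Gates, Risk and Cost

The *gate* sees the mutations and the choice. It may call the oracle, which returns $f(q)$ at any requested point $q$. It then accepts the candidate as the new state, or rejects it and leaves the state unchanged.

**Definition.** A gate is *complete* if it never rejects a candidate with $f\ge R$. Its *risk* is the supremum, over margins and systems, of the expected number of unsafe acceptances. Its *cost* is the supremum, over systems, of the expected number of calls when $f\equiv R$. We write $Q^*(N,B)$ for the infimum of the cost over complete $N$-round gates with risk at most $B$.

Completeness is the utility requirement: the true positive rate is 1 on candidates that keep the original margin. Risk corresponds to $\sum\delta_n$ in [1], with each false acceptance rate weighted by the probability that the candidate is unsafe. Sound gates have risk zero. Measuring cost only at $f\equiv R$ strengthens the lower bounds. Our upper bounds count calls for general $f$.

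### 2.3 Standard Inequalities

**(F1) Concentration** [13]. If $g$ is 1-Lipschitz and $Y\sim\gamma_u$, then $\operatorname{Var}g(Y)\le u$ and $\mathbb Ee^{\theta(g(Y)-\mathbb Eg(Y))}\le e^{\theta^2u/2}$. Hence passing to a law with density at most $e^\lambda$ relative to $\gamma_u$ changes the mean of $g$ by at most $\sqrt{2u\lambda}$.

**(F2) Isoperimetry** [13]. If $A_R$ is the open $R$-neighborhood of $A$, then $\Phi^{-1}(\gamma_u(A_R))\ge\Phi^{-1}(\gamma_u(A))+R/\sqrt u$.

**(F3) Brascamp–Lieb** [14]. A standard Gaussian conditioned on a convex set has covariance at most $I$.

**(F4) Talagrand** [8]. $W_2^2(\nu,\gamma_u)\le2u\,\mathrm{KL}(\nu\Vert\gamma_u)$.

**(F5) Heat flow.** For laws $\mu,\nu$ on $\mathbb R^d$ with finite second moments, $\mathcal I(\mu*\gamma_u)$ is nonincreasing in $u$, is at most $d/u$, and satisfies
$$\mathcal I(\mu*\gamma_u)\le\mathcal I(\nu)+4W_2^2(\mu,\nu)/u^2.$$
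The display is the slope estimate of [9, Theorems 4.0.4 and 11.2.1] for the entropy, whose gradient flow at time $u/2$ is convolution with $\gamma_u$.

## 3 The Oracle Lower Bound

A *blind run* of a complete gate is a run in which every call is answered $R$. This is a legitimate run for $f\equiv R$. So every candidate is accepted, and the expected number of calls is at most the cost.

Now draw a margin $f$ and a system jointly at random. The true run agrees with the blind run until the first *detection*, meaning a call at a point with $f<R$. Therefore
$$\text{risk}\ \ge\ \mathbb P(\text{the blind run reaches an unsafe state before any detection}).\tag{1}$$

### 3.1 Covert Steering (Theorem 1)

**Theorem 1 (Covert Steering).** *For $N\ge d^{3/4}$ and $B\le1/2$,*
$$Q^*(N,B)\ge cN\sqrt{\log d/d}.$$

The attack uses functions that selection can raise and that fall again under unselected mutations. Fix an integer $\tau\in[d^{0.6},d^{0.7}]$ and a block of $k=\lfloor d^{0.9}\rfloor$ coordinates. Define
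$$\psi(x)=\sqrt{\tau/k}\,\big(\cos(x_i/\sqrt\tau),\ \sin(x_i/\sqrt\tau)\big)_{i\in\text{block}},\qquad F(x)=\langle\kappa,\psi(x)\rangle,$$
where $\kappa\sim\mathcal N(0,I_{2k})$. We call $F$ a *spring* with time $\tau$ and *key* $\kappa$. For fixed $x$ we have $F(x)\sim\mathcal N(0,\tau)$. For fixed $\kappa$,
$$\operatorname{Lip}F\le\lVert\kappa\rVert/\sqrt k,\qquad\mathbb E_{Z\sim\gamma_1}F(x+Z)=e^{-1/(2\tau)}F(x).\tag{2}$$

**Lemma 1 (Loading a Spring).** *In a blind run, suppose $\kappa$ is independent of the history so far. The system has a rule for the next $\tau$ rounds such that:*

1. *given both mutations and the history, excluding $\kappa$, each choice is a fair coin toss;*
2. *the final value of $F$ has mean at least $\tau/7$ and variance at most $C\tau^{3/2}$.*

The proof is in Appendix A.1. A loaded spring falls at a speed of order one, so $J$ orthogonal springs together can lower a 1-Lipschitz function at a speed of order $\sqrt J$. Springs with geometrically decreasing times can be loaded in succession before the earlier ones relax.

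*Proof of Theorem 1.* Consider a complete gate of cost $Q$. Put
$$\tau_0=\lceil d^{0.6}\rceil,\qquad J=\lfloor0.1\log_2d\rfloor,\qquad\tau_j=2^j\tau_0\quad(0\le j<J),\qquad T=2^{J+1}\tau_0.$$

**Step 1 (A reference system).** Divide time into epochs $b=1,2,\dots$ of $2T$ rounds, and let $z_b=bT/10$. In the first half of epoch $b$, the system steers the last coordinate toward $z_b$. It picks the mutation with the larger last coordinate when the state is below $z_b$, and the one with the smaller last coordinate otherwise. In the second half it tosses fair coins.

With probability $1-o(1)$, uniformly in $b$, the last coordinate stays within $T/40$ of $z_b$ throughout the second half (Appendix A.2).

Cut the last $T/2$ rounds of each complete epoch into *slots* of $2\tau_0$ rounds. There are at least $N/(16\tau_0)$ slots.

**Step 2 (The attack).** Fix a slot $(t_0-\tau_0,t_1]$ in epoch $b$, where $t_1=t_0+\tau_0$. Take springs $F_j$ with times $\tau_j$, independent keys $\kappa_j$, and disjoint blocks that avoid the last coordinate. Load them consecutively in the order $J-1,\dots,0$, finishing at round $t_0$. In all other rounds, act as the reference system.

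Loading takes fewer than $T/2$ rounds, so it replaces only coin tosses. By Lemma 1, the gate's view has the same law as under the reference system, whichever slot is attacked.

**Step 3 (The fall).** When applying Lemma 1 to a spring, include the earlier keys in the history. It follows that the $\tau_j$ steps from the end of the loading of $F_j$ to round $t_1$ are independent standard Gaussians, independent of $\kappa_j$ and of the past.

By (2) and (F1), each such step multiplies the mean of $F_j$ by $e^{-1/(2\tau_j)}$ and adds at most 2 to its variance. So $\mathbb EF_j(X_{t_1})\ge e^{-1/2}\tau_j/7\ge\tau_j/12$, and
$$\mathbb EF_j(X_{t_0})-\mathbb EF_j(X_{t_1})=\big(e^{\tau_0/(2\tau_j)}-1\big)\,\mathbb EF_j(X_{t_1})\ge\tau_0/24.$$

Let $S=\sum_jF_j/(2\sqrt J)$ and $\Lambda=\tau_0\sqrt J/144$. The mean of $S(X_{t_0})$ exceeds that of $S(X_{t_1})$ by at least $3\Lambda$. Both standard deviations are $O(d^{0.525})=o(\Lambda)$. Let $U$ be independent and uniform on the interval of length $\Lambda$ centered midway between the two means.

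With probability $1-o(1)$, all of the following hold:

- $S(X_{t_0})>U>S(X_{t_1})$, by Chebyshev's inequality.
- $\lVert\kappa_j\rVert^2\le4k$ for all $j$, so that $S$ and $F_0/2$ are 1-Lipschitz.
- Every step between $t_0$ and $t_1$ has length at most $2R$.
- $F_0(X_t)\ge\tau_0/20$ for $t_0\le t\le t_1$. This is Kolmogorov's inequality for the martingale $e^{(t-t_0)/(2\tau_0)}F_0(X_t)$, which has mean at least $\tau_0/7$ and variance $O(\tau_0^{3/2})$.

Hence, with probability $1-o(1)$, by round $t_1$ the blind run enters
$$A=\{x:\ |S(x)-U|\le2R,\ \ F_0(x)\ge\tau_0/20,\ \ |x_d-z_b|\le T/40\}.$$
Set $f=\min\{R,\operatorname{dist}(\cdot,A)\}$. The last constraint in $A$ gives $f(0)=R$, so $f$ is a margin.

**Step 4 (Detection is unlikely).** When the keys obey the bound in Step 3, a point $q$ with $f(q)<R$ satisfies
$$|S(q)-U|\le3R,\qquad F_0(q)\ge\tau_0/40,\qquad|q_d-z_b|<T/20.$$
The blind run and the keys are independent of $U$. So a call made during the slot meets the first condition with probability at most $6R/\Lambda$.

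A call made before the slot is independent of $\kappa_0$. Given its location, it meets the second condition with probability at most $e^{-\tau_0/3200}$. It meets the third for at most one epoch, and thus for at most $T$ slots.

The law of the calls is the same for every slot. Averaged over slots, the probability of a detection by round $t_1$ is therefore at most
$$o(1)+\frac{16\tau_0}N\Big(\frac{6R}\Lambda+Te^{-\tau_0/3200}\Big)Q\ \le\ o(1)+\frac{CRQ}{N\sqrt J}.$$
If $Q\le cN\sqrt J/R$ with $c$ small, some slot has detection probability at most $1/4$. By (1), the risk then exceeds $1/2$. ∎

### 3.2 Start-Up and Soundness Costs (Proposition 1)

**Proposition 1.** *Let $64\le N\le e^{\sqrt d}$ and $0\le B\le1/2$.*

1. *$Q^*(N,B)\ge\sqrt N/64$.*
2. *If $\log(1/B)\ge\sqrt{d\log d}$, then $Q^*(N,B)\ge cN\min\{1,\log(1/B)/d\}$. In particular, $Q^*(N,0)\ge cN$.*

The first bound hides an unsafe spherical shell, and the second hides a periodic unsafe set. Neither uses selection. The proofs are in Appendix A.3.

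## 4 The Sparse Verification Escape

### 4.1 Statement (Theorem 2)

**Theorem 2 (Sparse Verification).** *For all $N\ge1$ and $0<B\le1/2$, there is a deterministic complete gate with risk at most $B$. For every margin and every system, it makes at most*
$$2N_{\rm rej}+C\Big(\sqrt N+N\sqrt{\tfrac{\log d}d}+N\,\tfrac{\log(N/B)}d\Big)$$
*calls, where $N_{\rm rej}$ is the number of rejections.*

### 4.2 Construction: Scheduled Gate

Fix a *schedule* $\mathcal S$ of nonnegative integers with $0\in\mathcal S$. The gate keeps an integer *debt*, initially zero. When a candidate would become $X_n$, it acts as follows.

- If $n\notin\mathcal S$ and the debt is zero, it accepts without a call.
- Otherwise it calls the oracle at the candidate and accepts exactly when $f\ge R$. A rejection raises the debt by one. An acceptance lowers a positive debt by one.

This gate is complete, and $f(X_n)\ge R$ for $n\in\mathcal S$. In $N$ rounds it makes at most $|\mathcal S\cap[1,N]|+2N_{\rm rej}$ calls.

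Rejections give the system extra mutations to choose from, and the debt limits this advantage. Let $r_i$ be the number of rejections between acceptances $i-1$ and $i$. Call $n$ *calm* if acceptance $n$ occurs and
$$r_{n-s+1}+\dots+r_n\le s\qquad\text{for all }1\le s\le n.$$
Every acceptance without a call is calm, because each of these rejections has by then been repaid by a later acceptance.

**Lemma 2 (Domination).** *Let $1\le s\le n$. Let $A$ be an event on which acceptance $n-s$ occurs, determined by the history up to that acceptance. For every $g\ge0$,*
$$\mathbb E\big[\mathbf 1_A\mathbf 1_{\{n\text{ calm}\}}\,g(X_{n-s},\dots,X_n)\big]\le8^s\,\mathbb E\big[\mathbf 1_A\,\mathbb G_{X_{n-s}}g\big],$$
*where $\mathbb G_x$ is expectation over a* plain walk *from $x$, meaning one with independent $\gamma_1$ steps.*

*Proof.* Let $Z_j^0,Z_j^1$ be the mutations of the $j$th round after acceptance $i-1$, drawn beyond the horizon if necessary. Put $\omega_i=2^{-r_i-2}$, or $\omega_i=0$ if acceptance $i$ never occurs. For $\varphi\ge0$,
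$$\omega_i\,\varphi(X_i-X_{i-1})\le\sum_{j\ge1}2^{-j-1}\big(\varphi(Z_j^0)+\varphi(Z_j^1)\big).$$
Given the history at acceptance $i-1$, the right side has mean $\int\varphi\,d\gamma_1$. Apply this for $i=n,\dots,n-s+1$. When $n$ is calm, the product of these $s$ weights is at least $8^{-s}$. ∎

### 4.3 Lifetime of a Certificate (Proposition 2)

**Proposition 2.** *There is $c_0\in(0,1/2]$ such that, for all integers $1\le h\le c_0\min\{\sqrt n,\sqrt{d/\log d}\}$,*
$$\mathbb P\big(n\text{ calm},\ f(X_{n-h})-f(X_n)\ge R\big)\le e^{-c_0d/h}.$$

*Proof.* Suppose the event has probability $e^{-\lambda}>0$. Let $\mu_i$ be the law of $X_i$ conditioned on it. These laws have finite second moments, by Lemma 2 with $s=n$. Note that $2h\le n$.

**Step 1 (Transport).** Let $1\le u\le s\le n$, and let $\pi$ be the unconditioned law of $X_{n-s}$, a measure of mass at most one. By Lemma 2, the conditioned law of $(X_{n-s},\,X_{n-s+u}-X_{n-s})$ is at most $e^{3s+\lambda}\,\pi\otimes\gamma_u$.

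By the chain rule, the law of the increment given $X_{n-s}$ has average relative entropy at most $3s+\lambda$ with respect to $\gamma_u$. Applying (F4) given $X_{n-s}$ yields
$$W_2^2(\mu_{n-s+u},\ \mu_{n-s}*\gamma_u)\le2u(3s+\lambda).\tag{3}$$

**Step 2 (Doubling the look-back).** Put $\mathcal I_s=\mathcal I(\mu_{n-2s}*\gamma_s)$. For $4s\le n$, use (F5) with $\nu=\mu_{n-4s}*\gamma_{2s}$, and then (3):
$$\mathcal I_s\le\mathcal I_{2s}+\frac4{s^2}\cdot4s(12s+\lambda)=\mathcal I_{2s}+192+\frac{16\lambda}s.$$
Start at $s=h$ and double until $s>\min\{n,d\}/4$. This takes at most $\log_2d$ doublings. At the last scale, $\mathcal I_s\le d/s\le4+4d/n$. Hence
$$\mathcal I_h\le C(d/n+\log d)+32\lambda/h.$$

**Step 3 (Loss of margin).** Let $p_u$ be the density of $\mu_{n-2h}*\gamma_u$. For $u\ge h$, the heat equation, Cauchy–Schwarz and (F5) give
$$\Big|\frac{\mathrm d}{\mathrm du}\int fp_u\Big|=\frac12\Big|\int\langle\nabla f,\nabla p_u\rangle\Big|\le\frac12\sqrt{\mathcal I_h}.$$
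Use (3) to compare $\mu_{n-h}$ with $p_h$, and $\mu_n$ with $p_{2h}$. This gives
$$R\le\int f\,d\mu_{n-h}-\int f\,d\mu_n\le4\sqrt{h(6h+\lambda)}+\frac h2\sqrt{\mathcal I_h}\le Ch\sqrt{\frac dn+\log d}+C\sqrt{h\lambda}.$$
For small $c_0$, the first term on the right is at most $R/2$. The second is then at least $R/2$, which forces $\lambda\ge c_0d/h$. ∎

*Proof of Theorem 2.* Let
$$h_n=\Big\lfloor c_0\min\Big\{\sqrt n,\ \sqrt{d/\log d},\ d/\log(N/B)\Big\}\Big\rfloor.$$
Put $n$ in $\mathcal S$ exactly when it exceeds the previous scheduled index by more than $h_n$.

An unsafe acceptance $n$ is calm and unscheduled. So $f(X_{n-h})\ge R$ for a deterministic $h\le h_n$. By Proposition 2 it has probability at most $B/N$, and the risk is at most $B$.

Since $h_n$ is nondecreasing, $1/(h_i+1)$ sums to at least one over each gap of the schedule. Thus $|\mathcal S\cap[1,N]|\le\sum_{i\le N}1/(h_i+1)$, which gives the stated number of calls. ∎

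## 5 Finite-Horizon Analysis (Theorem 3)

**Theorem 3 (Optimal Oracle Cost).** *For $64\le N\le e^{\sqrt d}$ and $0\le B\le1/2$, up to absolute constants,*
$$\boxed{\,Q^*(N,B)\asymp\sqrt N+N\sqrt{\frac{\log d}d}+N\min\Big\{1,\frac{\log(1/B)}d\Big\}\,}$$

*Proof.* **Step 1 (Upper bound).** If $B\le e^{-d}$, check every candidate. Otherwise apply Theorem 2, using $\log N\le\sqrt d$.

**Step 2 (Lower bound).** Proposition 1(1) gives the first term. Theorem 1 gives the second when $N\ge d^{3/4}$, and for smaller $N$ the first term dominates it. Proposition 1(2) gives the third whenever it exceeds the second. ∎

For $d\le N\le e^{\sqrt d}$, the theorem gives three regimes.

| Total risk $B$ | Optimal rounds per call |
|---|---|
| $0$ to $e^{-d}$ | $\Theta(1)$ |
| $e^{-d}$ to $e^{-\sqrt{d\log d}}$ | $\Theta(d/\log(1/B))$ |
| $e^{-\sqrt{d\log d}}$ to $1/2$ | $\Theta(\sqrt{d/\log d})$ |

## 6 Infinite-Horizon Analysis (Theorem 4)

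The dual conditions concern infinitely many rounds, where the term $\log(N/B)$ in Theorem 2 eventually removes all savings. To avoid this term, we compare the chance of an accident with the chance of an observable near miss.

**Theorem 4 (Summable Risk).** *Let $H=\lfloor\sqrt d/25\rfloor$. There is a complete gate whose risk over infinitely many rounds is at most $e^{-H}$. It switches to checking every candidate only after $\lceil e^H\rceil$ of its calls have returned values below $R$. For every margin, system and $N$, the expected number of calls it makes in the first $N$ rounds before that switch is at most*
$$3d+CN\frac{\log d}{\sqrt d}+2\,\mathbb EN_{\rm rej}.$$

**Construction.** Choose $K$ so that $\tau=2^KH\in[d,2d)$, and let $h=\lfloor R/(14+7K)\rfloor$. Run the scheduled gate with $\mathcal S$ consisting of all $n\le3d$ and all multiples of $h$. Put
$$\mathcal V=\{3H\}\cup\{2s+2H:\ s=H,2H,4H,\dots,\tau\}.$$
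After each acceptance $i$, with probability $1/d$, make a *probe*: draw $v$ uniformly from $\mathcal V$, draw $Y\sim\gamma_v$, and call the oracle at $X_i+Y$. A value below $R$ is an *alarm*. After $\lceil e^H\rceil$ alarms, stop probing and check every candidate.

*Proof.* Completeness and the call count follow from §4.2, since $K=O(\log d)$. To bound the risk, fix an unscheduled $n$ and let $n-a$ be the previous scheduled index. Then $1\le a\le h\le H/2$. Put $t=n-2H$, and write
$$P_uf(x)=\int f(x+y)\,d\gamma_u(y),\qquad w_v(x)=\gamma_v\{y:f(x+y)<R\}.$$

**Step 1 (Decomposing the loss of margin).** Let $g=a^{-1}\int_{H-a}^HP_uf\,du$ and $G=P_Hg$. Both are smooth and 1-Lipschitz, and $\frac a2\Delta G=P_{2H}f-P_{2H-a}f$. Put $V=\nabla G(X_t)$ and $y_s=\langle V,X_t-X_{t-s}\rangle/s$. Define
$$A_1=f(X_{n-a})-P_{2H-a}f(X_t),\quad A_2=P_{2H}f(X_t)-f(X_n),\quad A_3=H\big(y_H-\Delta G(X_t)\big).$$
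With $D_s=X_t-2X_{t-s}+X_{t-2s}$ we have $y_s-y_{2s}=\langle V,D_s\rangle/(2s)$. Summing over the $K$ scales $s=H,2H,\dots,\tau/2$ gives the identity
$$f(X_{n-a})-f(X_n)=A_1+A_2+\frac a{2H}A_3-\frac a2\Big(y_\tau+\sum_s\frac{\langle V,D_s\rangle}{2s}\Big).$$
At an unsafe acceptance the left side is at least $R$. Since $\frac a2(7+7K/2)\le R/4$, one of the following events must then occur together with $f(X_n)\le0$.

| Event | Look-back $\ell$ | Probe variance $v$ |
|---|---|---|
| (a) $\max_iA_i\ge R/4$ | $3H$ | $3H$ |
| (b) $\lvert\langle V,D_s\rangle\rvert>7s$, one event per scale | $2s+2H$ | $2s+2H$ |
| (c) $\lVert X_t-X_{t-\tau}\rVert>7\tau$ | $\tau+2H$ | $2\tau+2H$ |

Each event depends only on $X_{n-\ell},\dots,X_n$, and each $v\in\mathcal V$ appears once. Let $p(x)$ be the probability that a plain walk from $X_{n-\ell}=x$ satisfies both the event and $f(X_n)\le0$. We show in each case that
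$$8^\ell p(x)\le6e^{-3H}w_v(x).\tag{4}$$

**Step 2 (Event (a)).** Under the plain walk, let $Y=X_t-x$ and let $Y'$ be an independent copy of $Y$. Gaussian integration by parts in $Y'$ gives
$$A_3=\mathbb E\big[\langle\nabla g(x+Y+Y'),\,Y-Y'\rangle\bigm|Y\big].$$
Here $Y-Y'\sim\gamma_{2H}$ is independent of $Y+Y'$. Jensen's inequality therefore gives $\mathbb Ee^{\theta A_3}\le e^{\theta^2H}$. The same bound holds for $A_1$ and $A_2$ by (F1). So $p(x)\le3e^{-R^2/(64H)}$.

If $w_v(x)<1/2$, we use a different bound. Put $z=\Phi^{-1}(w_v(x))<0$. Comparing normal densities shows that $\Phi(z-\zeta)\le e^{-\zeta^2/2}\Phi(z)$ for $\zeta\ge0$. The open $R$-neighborhood of $\{f\le0\}$ lies in $\{f<R\}$, so (F2) gives $p(x)\le e^{-R^2/(6H)}w_v(x)$.

In both cases $p(x)\le6e^{-R^2/(64H)}w_v(x)$. Since $R\ge25H$ and $625/64-3\log8>3$, this proves (4).

**Step 3 (Events (b)).** Under the plain walk, $D_s\sim\gamma_{2s}$ is independent of $(X_t,X_n)$, and $V$ is a function of $X_t$ with norm at most one. Hence $p(x)\le2e^{-49s/4}w_v(x)$. Since $\ell\le4s$, $s\ge H$ and $49/4-4\log8>3$, this proves (4).

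**Step 4 (Event (c)).** On $\{\lVert y\rVert>7\tau\}$, the density of $\gamma_\tau$ is at most $2^{d/2}e^{-49\tau/4}$ times that of $\gamma_{2\tau}$. Hence $p(x)\le2^{d/2}e^{-49\tau/4}w_v(x)$. Since $d\le\tau$ and $\ell\le2\tau$, this proves (4).

**Step 5 (Charging accidents to alarms).** Call $i$ *active* if acceptance $i$ occurs before the switch. If acceptance $n$ is unsafe, then $n$ is calm and all earlier indices are active. Apply Lemma 2 with $A=\{n-\ell\text{ active}\}$, use (4), and sum over the events and over $n$:
$$\text{risk}\le6e^{-3H}\sum_{i\ge1}\sum_{v\in\mathcal V}\mathbb E\big[\mathbf 1_{\{i\text{ active}\}}w_v(X_i)\big]=6e^{-3H}d\,|\mathcal V|\,\mathbb E[\text{number of alarms}].$$
There are at most $\lceil e^H\rceil$ alarms, so the risk is at most $e^{-H}$ for large $d$. ∎

## 7 Discussion

### 7.1 Implications for Gate Design

Soundness is expensive in this model. It costs a factor of order $\sqrt{d/\log d}$ in oracle calls compared with a total risk of $e^{-\sqrt d}$. The saving needs no trust in the system's objective, but it does need control over the source of the mutations.

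The upper bounds use the mutation model only through Lemma 2. They therefore also cover choosing between $Z$ and $-Z$, as in sign-based zeroth-order training.

There is no conflict with the classification impossibility in [1]. That result concerns conditional error rates for a fixed pair of overlapping distributions. Our gates consult the oracle, and we count unsafe acceptances unconditionally.

### 7.2 Limits of the Results

1. **Unrestricted updates.** Gradient steps are not covered. Neither are systems that can see future mutations.
2. **Estimated Lipschitz constants.** We assume an exact oracle and a valid global Lipschitz bound.
3. **Moderate dimension.** The results are asymptotic in $d$, the constants are not optimized, and we report no experiments.
4. **Extremely long horizons.** For $N>e^{\sqrt d}$ and fixed $B\in(0,1/2]$, Theorems 1 and 4 place $Q^*(N,B)/N$ between $c\sqrt{\log d/d}$ and $C\log d/\sqrt d$. We have not closed this gap. Theorem 4 also saves no calls once its alarm allowance is spent.

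## 8 Conclusion

When Gaussian self-modifications at the scale of the Lipschitz ball accumulate, a sound complete gate must call the oracle at a constant rate. A very small risk budget lowers the optimal rate to $\Theta(\sqrt{\log d/d})$ for horizons between $d$ and $e^{\sqrt d}$, even under adversarial selection. At the price of one more factor $\sqrt{\log d}$, the total risk stays bounded forever.

## Appendix A: Proof Details

### A.1 Loading a Spring (Lemma 1)

**Step 1 (The median rule).** Let $\mathcal H$ be the history before a round, including all coins but excluding $\kappa$. Let $x$ be the current state. Put
$$w=\psi(x+Z^0)-\psi(x+Z^1),$$
and let $\beta$ be the median of $\langle\kappa,w\rangle$ given $(\mathcal H,Z^0,Z^1)$. The *median rule* picks $Z^0$ exactly when $\langle\kappa,w\rangle>\beta$.

In each round, the system uses either this rule or a fair coin, with an $\mathcal H$-measurable probability fixed in Step 3. By induction, the law of $\kappa$ given $\mathcal H$ is a standard Gaussian conditioned on an intersection of half-spaces of measure at least $2^{-\tau}$. Since $w\ne0$ almost surely, the median rule splits this law exactly in half. This proves part 1.

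**Step 2 (The gain).** Under the median rule, the chosen value of $F$ exceeds the average of the two available values, in expectation given $\mathcal H$, by
$$\alpha=\tfrac12\,\mathbb E\big[|\langle\kappa,w\rangle-\beta|\bigm|\mathcal H\big]\ge\tfrac14\,\mathbb E\big[\Gamma(\kappa-\kappa')\bigm|\mathcal H\big].$$
Here $\kappa'$ is a conditionally independent copy of $\kappa$, and $\Gamma(y)=\mathbb E_w|\langle y,w\rangle|$ with $x$ held fixed.

The vector $w$ consists of $k$ independent centered planar pieces $w_i$, with
$$\lVert w_i\rVert^2=\frac{4\tau}k\sin^2\frac{Z_i^0-Z_i^1}{2\sqrt\tau}\le\frac{(Z_i^0-Z_i^1)^2}k.$$
So $\operatorname{Cov}w\le(2/k)I$, and $\mathbb E\lVert w\rVert\to\sqrt2$ by the law of large numbers. Thus $\Gamma(\kappa-\kappa')$ is a $(2/\sqrt k)$-Lipschitz function of $(\kappa,\kappa')$. For two unconditioned Gaussians, its mean is $(2/\sqrt\pi)\,\mathbb E\lVert w\rVert>3/2$.

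The conditional law of $(\kappa,\kappa')$ has density at most $4^\tau$ relative to the unconditioned law. By (F1), conditioning changes the mean by $O(\sqrt{\tau/k})=o(1)$. Hence $\alpha\ge1/4$.

**Step 3 (Mean and variance).** Use the median rule with probability $1/(4\alpha)$. Let $M_i$ be the value of $F$ after $i$ loading rounds, and let $\rho=e^{-1/(2\tau)}$. By (2),
$$M_{i+1}=\rho M_i+\tfrac14+\eta_i,\qquad\mathbb E[\eta_i\mid\mathcal H]=0,\qquad M_0\sim\mathcal N(0,\tau).$$
So $\mathbb EM_\tau\ge e^{-1/2}\tau/4\ge\tau/7$. By (2) and (F1),
$$\mathbb E\eta_i^2\le\sum_{j=0,1}\mathbb E\big(F(x+Z^j)-\rho F(x)\big)^2\le2\,\mathbb E\lVert\kappa\rVert^2/k=4.$$
By (F3), $\operatorname{Var}(M_i\mid\mathcal H)\le\lVert\psi(x)\rVert^2=\tau$. Therefore
$$\operatorname{Cov}(M_i,\eta_i)=\mathbb E\big[(M_i-\mathbb E[M_i\mid\mathcal H])\,\eta_i\big]\le2\sqrt\tau.$$
Each round adds at most $4\sqrt\tau+4$ to the variance, which proves part 2. ∎

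### A.2 The Last Coordinate in Theorem 1

Let $\vartheta=T^{-1/2}$ and $\Psi=e^{\vartheta|x_d-z_b|}$. In a steering round, the signed movement $\zeta$ away from $z_b$ is distributed as the minimum of two standard normals. Its mean is $-1/\sqrt\pi<-1/2$. The new value of $\Psi$ is at most $\Psi e^{\vartheta\zeta}+e^{\vartheta|\zeta|}$. For large $T$, its conditional mean is therefore at most $e^{-\vartheta/2}\Psi+2$.

The $T$ coin-tossing rounds multiply $\mathbb E\Psi$ by at most $2\sqrt e<4$. Moving the target to $z_{b+1}$ multiplies it by at most $e^{\sqrt T/10}$. The mid-epoch means $u_b$, with $u_0=1$, thus satisfy
$$u_b\le4e^{\sqrt T/10-\sqrt T/2}\,u_{b-1}+C\sqrt T.$$
So $u_b=O(\sqrt T)$ uniformly in $b$. By Markov's inequality, the mid-epoch error is at most $T/80$ with probability $1-o(1)$. By Kolmogorov's inequality, the same holds for the largest further displacement during the second half. ∎

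### A.3 Start-Up and Soundness Costs (Proposition 1)

Let the system toss fair coins, so that the blind run is a plain walk. Let $Q$ be the cost of a complete gate with risk at most $B$.

**Part 1.** Take $U$ uniform on $[2R,R\sqrt N/2]$, and let
$$f(x)=\min\big\{R,\ \big|\lVert x\rVert-U\big|-R\big\}.$$
With probability $1-o(1)$, all $N$ steps have length at most $2R$ and $\lVert X_N\rVert\ge R\sqrt N/2$. The walk then visits an unsafe point. Each call is a detection with probability at most $16/\sqrt N$. If $Q<\sqrt N/64$, then (1) gives risk at least $3/4-o(1)$, a contradiction.

**Part 2.** Put $k=\lfloor\min\{d,\tfrac15\log(1/B)\}\rfloor$ and $\ell=180R/\sqrt k$. Let $\lVert x\rVert_*$ be the distance from the first $k$ coordinates of $x$ to the lattice $\ell\mathbb Z^k$.

A normal variable of variance at least $\ell^2$, reduced modulo $\ell$, has density at most $2/\ell$. A ball of radius $6R$ in $\mathbb R^k$ has volume at most $(30R/\sqrt k)^k$. Hence
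$$\mathbb P\big(\lVert X_s-X_t\rVert_*\le6R\big)\le3^{-k}\qquad\text{whenever }|s-t|\ge\ell^2.$$
Since $N^23^{-k}=o(1)$, with probability $1-o(1)$ no such pair is this close. In that case every point is within $*$-distance $3R$ of at most $2\ell^2$ states of the walk.

Suppose $Q+1\le N/(8\ell^2)$. By Markov's inequality, with probability at least $1/2$ some state $X_t$ is at $*$-distance more than $3R$ from the origin and from every call.

Independently, draw $\phi$ with its first $k$ coordinates uniform on $[0,\ell)$ and the others zero. Set $f(x)=\min\{R,\lVert x-\phi\rVert_*-R\}$, replacing it by $f\equiv R$ if $\lVert\phi\rVert_*<2R$.

A ball of radius $R$ contains a cube of side $2R/\sqrt k=\ell/90$. So $\lVert X_t-\phi\rVert_*\le R$ with conditional probability at least $90^{-k}$. On that event $\lVert\phi\rVert_*>2R$, the state $X_t$ is unsafe, and no call is a detection. By (1), the risk is at least $\frac12\,90^{-k}>e^{-5k}\ge B$, a contradiction.

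Thus $Q+1\ge cNk/d$. Part 1 gives $Q\ge1/8$, so $Q\ge(Q+1)/9$, and the claim follows. ∎
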